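\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Conditions for a Pure Equilibrium in Multi-Issue Final-Offer Arbitration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-sum, whole-package final-offer arbitration over any number of issues, with linear valuations and an arbiter who uses Euclidean distance. For nondegenerate normal priors we determine exactly when a pure equilibrium exists, and show that it is then unique even among mixed strategies. With two equally weighted issues, it exists for all variances if and only if the correlation is at least a constant $\rho_*\in(-0.861,-0.86)$. With three independent issues it need not exist. We also prove existence and uniqueness for symmetric log-concave priors, and some heavy-tailed ones, under a condition that generalizes nonnegative correlation.
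\end{abstract}

\section{Introduction}
When a dispute goes to \textit{Final-Offer Arbitration (FOA)}, each party names a settlement and the arbiter imposes one of the two unchanged. \citet{stevens1966} proposed the procedure as a way of making extreme demands risky. If several issues are decided as a single package, a party can also concede on some of them in order to demand more on others. Whether the parties have stable final offers depends on whether such a trade can be profitable.

The single-issue game with an uncertain arbiter goes back to \citet{farber1980}, \citet{chatterjee1981} and \citet{brams1983}. Brams and Merrill located the equilibrium offers of the zero-sum game and gave conditions for their local and global optimality. \citet{wittman1986} gave sufficient conditions for an equilibrium in a general model with several issues, and \citet{mazalov} solved two cases of a non-zero-sum game in the plane.

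The closest earlier work is that of \citet{powers2015}, who treats two issues, a bivariate normal prior and Euclidean distance. He finds an explicit pair of offers and shows that it is a local equilibrium unless the correlation $\rho$ is strongly negative. His main theorem is that the pair is the unique global equilibrium when $\rho>0$. Further variants are considered in his dissertation \citep{powers2016}.\footnote{Our comparisons are with the arXiv text of \citet{powers2015}. We have not been able to consult the journal version or the dissertation. We claim no novelty for the form of the offers or for the local condition in Section~\ref{sec:local}.}

We replace the hypothesis $\rho>0$ by a necessary and sufficient condition, valid for every nondegenerate normal prior and any number of issues (Theorem~\ref{thm:main}). Whenever the condition holds, each player has exactly one optimal strategy, mixed strategies included. Two sharp constants follow for normal priors. For the dual-issue game of Powers, a pure equilibrium exists for all variances exactly when $\rho\ge\rho_*$, where $-0.861<\rho_*<-0.86$ (Theorem~\ref{thm:two}). In any dimension, one exists if the largest principal standard deviation is at most $\tau_*$ times the smallest, where $4\le\tau_*<4.11$, and no larger constant works in all dimensions (Theorem~\ref{thm:tau}). Positive correlation, by contrast, is no longer sufficient once there are three issues (Example~\ref{ex:three}).

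We also show that the theorem of Powers does not depend on normality. Theorem~\ref{thm:general} extends it to any number of issues and to a class of symmetric priors containing the log-concave ones. The hypothesis is that the prior is at least as spread out along the valuation vector as in any perpendicular direction, with spread measured by the reciprocal of the marginal density at the median.

\section{Multi-Issue Final-Offer Arbitration}
There are $n\ge2$ issues. Player I, the minimizer, offers $a\in\R^n$, and Player II, the maximizer, offers $b\in\R^n$. The arbiter has a fair settlement $\xi\in\R^n$ in mind and selects the offer nearer to it in the Euclidean norm $|\cdot|$. A settlement $x$ is worth $e\cdot x$ to Player II, where $e$ is a fixed unit vector. We call the issues \textit{equally weighted} if $e=(1,\dots,1)/\sqrt n$. For $n=2$ this gives the payoff of \citet{powers2015}, divided by $\sqrt2$.

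For $v\neq0$ let $F_v$ be the distribution function of $v\cdot\xi$. We assume throughout that $\xi$ has an even density $f$, that $\mathbb{E}|\xi|<\infty$, and that $F_e$ has a positive derivative at $0$. Define
\[
m=\frac1{2F_e'(0)},\qquad a^*=-me,\qquad b^*=me .
\]
If $d=b-a\ne0$, Player I wins when $d\cdot\xi<d\cdot(a+b)/2$. The expected payoff is therefore
\begin{equation}\label{eq:K}
K(a,b)=e\cdot b-(e\cdot d)\,F_d\Big(\frac{d\cdot(a+b)}2\Big),\qquad K(a,a)=e\cdot a.
\end{equation}
Player I can win only if $|\xi-b|\ge|d|/2$, so
\begin{equation}\label{eq:far}
|K(a,b)-e\cdot b|\le|d|\,\Pr\big(|\xi-b|\ge|d|/2\big)\le2\,\mathbb{E}|\xi-b| .
\end{equation}
The same holds with the players exchanged. Thus $K$ is continuous, and it is bounded in either variable when the other is fixed.

A \textit{pure equilibrium} is a global saddle point of $K$. A \textit{mixed strategy} is a Borel probability measure $\nu$ on $\R^n$. The game is symmetric (Lemma~\ref{lem:sym}), so we call $\nu$ \textit{optimal} for Player I if $\int K(a,b)\,d\nu(a)\le0$ for all $b$, and optimal for Player II if $\int K(a,b)\,d\nu(b)\ge0$ for all $a$.

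By a \textit{normal prior} we mean $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. In that case we write $\sigma(v)=\sqrt{v\cdot\Sigma v}$, so that $m=\sqrt{\pi/2}\,\sigma(e)$. The standard normal distribution function and density are $\Phi$ and $\phi$.

\section{Properties of Multi-Issue FOA under $L_2$ Distance}
We begin with the symmetries of the game, which \citet{powers2015} recorded in the bivariate normal case.

\begin{lemma}\label{lem:sym}
We have $K(-b,-a)=-K(a,b)$, and $K(a,b)=e\cdot(a+b)/2$ whenever $|a|=|b|$. The map $x\mapsto-x$ exchanges the optimal strategies of the two players. A pair $(a,b)$ is a pure equilibrium if and only if $a$ and $b$ are both optimal.
\end{lemma}
\begin{proof}
Since $f$ is even, $F_d(-x)=1-F_d(x)$. Both identities now follow from \eqref{eq:K}, and the first gives the exchange of optimal strategies. At a saddle point, $0=K(a,-a)\le K(a,b)\le K(-b,b)=0$, so both offers are optimal. The converse is immediate.
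\end{proof}

There is only one candidate for a pure equilibrium.

\begin{lemma}\label{lem:candidate}
If $b$ is an optimal pure strategy for Player II, then $b=b^*$.
\end{lemma}
\begin{proof}
Let $r=|b|$. Then $0\le K(-re,b)=(e\cdot b-r)/2$, so $b=re$. For $t>0$,
\[
K(-te,re)=r-(r+t)F_e\big((r-t)/2\big).
\]
If $r=0$ this is negative for small $t$. So $r>0$, and the expression takes its minimum value $0$ at $t=r$. Its derivative there is $rF_e'(0)-\frac12$, whence $r=m$.
\end{proof}

Like Powers, we sort the replies to $b^*$ along rays issuing from $b^*$. We label a point of a ray by the position of the hyperplane on which the arbiter is indifferent.

\begin{lemma}\label{lem:criterion}
A pure equilibrium exists if and only if
\begin{equation}\label{eq:H}
H(x,w):=2\Big(1-\frac xm\Big)F_{e+w}(x)\le1+|w|^2\qquad\text{for all }x<m,\ w\perp e.
\end{equation}
If the inequality is strict for all $(x,w)\neq(0,0)$, then $a^*$ and $b^*$ are the only optimal strategies, pure or mixed.
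\end{lemma}
\begin{proof}
By the two preceding lemmas, a pure equilibrium exists exactly when $K(\cdot,b^*)\ge0$. If $e\cdot a\ge m$, then $K(a,b^*)\ge m$. Every other $a$ is uniquely of the form $b^*-\ell v$ with $\ell>0$, $v=e+w$ and $w\perp e$. Put $x=m-\ell|v|^2/2$, which ranges over $(-\infty,m)$. Then
\begin{equation}\label{eq:KH}
K(a,b^*)=m-\ell F_v(x)=m\,\frac{1+|w|^2-H(x,w)}{1+|w|^2},
\end{equation}
and $a^*$ corresponds to $(x,w)=(0,0)$. This proves the first claim. In the strict case $K(a,b^*)>0$ for all $a\ne a^*$, so $\int K(a,b^*)\,d\nu(a)\le0$ forces $\nu$ to be concentrated at $a^*$. Lemma~\ref{lem:sym} gives the statement for Player II.
\end{proof}

\begin{remark}
Powers restricts offers to a large compact set. Our nonexistence results persist if offers are confined to a sufficiently large closed ball about the origin. Indeed, for $b$ on the boundary of the ball, the one-sided derivative in the proof of Lemma~\ref{lem:candidate} still gives $r\le m$. So $b^*$ remains the only candidate, and the ball need only contain one profitable reply to it.
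\end{remark}

\section{Local Optimality of Pure Strategies}\label{sec:local}
In this section the prior is normal. Let $\beta=\Sigma e/\sigma(e)^2-e$, which is perpendicular to $e$. Let $B$ be the symmetric operator on $e^\perp$ with $w\cdot Bw=\sigma(w)^2/\sigma(e)^2$. For $w\perp e$ and $y\in\R$ put
\begin{align*}
q(w)&=\frac{\sigma(e+w)}{\sigma(e)}=\sqrt{1+2\beta\cdot w+w\cdot Bw},\\
s(y)&=\int_0^y \exp(-\pi t^2/4)\,dt=2\Phi\big(y\sqrt{\pi/2}\big)-1 .
\end{align*}
With the substitution $x=m\,q(w)\,y$, equation \eqref{eq:KH} becomes
\begin{equation}\label{eq:J}
K(a,b^*)=\frac{m\,J(y,w)}{1+|w|^2},\qquad J(y,w)=1+|w|^2-\big(1+s(y)\big)\big(1-q(w)y\big).
\end{equation}

\begin{theorem}\label{thm:local}
For a normal prior, $(a^*,b^*)$ is a strict local equilibrium if $|\beta|<2$, and is not a local equilibrium if $|\beta|>2$.
\end{theorem}
\begin{proof}
The variables $(y,w)$ are smooth coordinates near $a^*$. To second order, $J=|w|^2+y\,\beta\cdot w+y^2$. This form is positive definite if $|\beta|<2$ and indefinite if $|\beta|>2$. Player II is covered by symmetry.
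\end{proof}

For two equally weighted issues with standard deviations $\sigma_x,\sigma_y$ and correlation $\rho$,
\[
|\beta|=\frac{|\sigma_x^2-\sigma_y^2|}{\sigma_x^2+2\rho\sigma_x\sigma_y+\sigma_y^2},
\]
and $|\beta|<2$ is the local condition of \citet{powers2015}. It holds for all $\sigma_x,\sigma_y$ exactly when $\rho>-\sqrt3/2$.

\section{Global Optimality of Pure Strategies}
We first give a sufficient condition that does not require normality, and then solve the normal case. Both use the following one-dimensional estimate. It rests on tangent-line bounds, a device that Powers applied to $\Phi$.

\begin{lemma}\label{lem:oned}
Let $F$ be the distribution function of an even density $g$ that is continuous at $0$ and largest there. Suppose that $F^{-1/2}:\R\to(0,\infty]$ is convex. Let $q=1/(2g(0))$ and $r\ge|q-1|$. Then $2(1-x)F(x)<1+r^2$ for all $x<1$, unless $x=r=0$.
\end{lemma}
\begin{proof}
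The case $x=0$ is clear. Suppose $x=-qt$ with $t>0$. The tangent to $F^{-1/2}$ at $0$ gives $2F(x)\le(1+t/2)^{-2}$, so
\[
2(1-x)F(x)-1\le\frac{rt-t^2/4}{(1+t/2)^2}.
\]
The right side is negative if $r=0$. If $r>0$ it is less than $r^2$, because $rt-t^2/4\le r^2$.

Now suppose $0<x<1$. Since $2(1-x)F(x)<2$, we may assume $r<1$. Put $t=\min\{x/q,1\}$. Then $2F(x)\le1+t$ and $x\ge(1-r)t$. Hence
\[
1+r^2-2(1-x)F(x)\ge1+r^2-\big(1-(1-r)t\big)(1+t)=(r-t)^2+rt(1-t)>0.\qedhere
\]
\end{proof}

Consider an even density $f$ for which
\begin{equation}\label{eq:convex}
f^{-1/(n+2)}:\R^n\to(0,\infty]\quad\text{is convex.}
\end{equation}
This holds for all even log-concave densities, including uniform densities on symmetric convex bodies. It also holds for centered multivariate Student densities with at least two degrees of freedom. Let $f_v(x)=|v|^{-1}\int_{\{z:\,v\cdot z=x\}}f$ be the density of $v\cdot\xi$. We use two known facts about such $f$.
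\begin{itemize}
\item[(F1)] For each $v\ne0$, the functions $f_v^{-1/3}$ and $F_v^{-1/2}$ are convex. This follows from the characterization of $(-\frac12)$-concave measures by \citet{borell1975}; see \citet[Section~2]{cfpp2015}.
\item[(F2)] The function $N(v)=1/(2f_v(0))$, with $N(0)=0$, is a norm. This is Busemann's theorem for convex measures \citep[Theorem~3.3]{cfpp2015}, which builds on work of Ball and Bobkov. It requires only that $f$ be even and $f^{-1/n}$ convex.
\end{itemize}
By (F1) and evenness, $f_v$ is continuous at $0$ and largest there, and $F_v(-x)=O(x^{-2})$ as $x\to\infty$. So our standing assumptions hold, with $m=N(e)$.

\begin{theorem}\label{thm:general}
Let $f$ be even and satisfy \eqref{eq:convex}. If $N(u)\le N(e)$ for every unit vector $u\perp e$, then $(a^*,b^*)$ is a pure equilibrium, and neither player has any other optimal strategy, pure or mixed.
\end{theorem}
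\begin{proof}
Rescale $\xi$ so that $m=N(e)=1$. For $w\perp e$, fact (F2) gives $|N(e+w)-1|\le N(w)\le|w|$. Apply Lemma~\ref{lem:oned} to $F_{e+w}$ with $r=|w|$. This gives \eqref{eq:H}, strictly unless $(x,w)=(0,0)$, and Lemma~\ref{lem:criterion} applies.
\end{proof}

For two equally weighted issues, the condition on $N$ reads $\int f(t,t)\,dt\ge\int f(t,-t)\,dt$. For a normal prior this says $\rho\ge0$, so Theorem~\ref{thm:general} contains the main theorem of \citet{powers2015}. Remark~\ref{rem:sharp} below shows that neither constant in its hypotheses can be improved.

We return to normal priors. In view of \eqref{eq:J}, define for $q>0$
\begin{equation}\label{eq:G}
G(q)=\max_{y\in\R}\big(1+s(y)\big)(1-qy)=\max_{z\in\R}\,2\Phi(z)\big(1-qz\sqrt{2/\pi}\big).
\end{equation}
The expression in $y$ equals $1$ at $0$, tends to $0$ at $-\infty$, and is nonpositive for $y\ge1/q$. So the maximum is attained, at some $y<1/q$. The function $G$ does not depend on $n$, $e$ or $\Sigma$.

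\begin{lemma}\label{lem:G}
We have $G(1)=1$. For $q\neq1$ we have $1<G(q)<1+(q-1)^2$, and every maximizer $y$ in \eqref{eq:G} has the sign of $1-q$. The function
\[
\omega(q)=\sgn(q-1)\sqrt{G(q)-1}
\]
is an increasing bijection from $(0,\infty)$ onto $(-1,\infty)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:oned}, applied to $F(x)=(1+s(x/q))/2$, gives $G(1)=1$ and the upper bound. The lower bound holds because $(1+s(y))(1-qy)$ has derivative $1-q$ at $y=0$. If $(1-q)y\le0$, this expression is at most $(1+s(y))(1-y)\le1$, which proves the claim about signs.

As a maximum of affine functions, $G$ is convex. Its only minimum is at $1$, so it is continuous and strictly monotone on each side of $1$. Finally, \eqref{eq:G} and the upper bound give $G(0+)=2$ and $G(\infty)=\infty$.
\end{proof}

At the edge of the region where a pure equilibrium exists, $b^*$ may have best replies other than $a^*$. The next inequality will show that an optimal strategy cannot use them.

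\begin{lemma}\label{lem:D}
Let $y\ne0$, $s=s(y)$, $P=1+s$ and $E=\exp(\pi y^2/4)$. Then
\[
D(y):=P^2E^2-\frac{2sE}{y}+\frac2P-1-y^2>0 .
\]
\end{lemma}
\begin{proof}
The definition of $s$ gives $1/E\le s/y\le1$. Hence $D(y)\ge D_0:=P^2E^2-2E+2/P-1-y^2$. If $y>0$, then
\[
D_0=(E-1)^2+2s\big(E^2-1/P\big)+\big(s^2E^2-y^2\big)>0 .
\]
Now let $y=-t<0$. The function $\exp(-\pi t^2/4)/(1+t)-1+s(t)$ vanishes at $0$ and at $\infty$. Its derivative has the sign of $(2-\frac\pi2)-(\frac\pi2-1)t$, which is first positive and then negative. So the function is nonnegative, that is, $u:=PE\le1/(1+t)$. The function $u^2+2/u$ decreases on $(0,1)$, and $2(E-1)\ge t^2$. Therefore
\[
D_0=\Big(u^2+\frac2u-3\Big)+2(E-1)\Big(\frac1u-1\Big)-t^2\ge t^2\Big(\frac{3+2t}{(1+t)^2}+t-1\Big).
\]
The last bracket exceeds $1/(1+t)+t-1\ge0$.
\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{thm:main}
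For any $n\ge2$, any unit vector $e$ and any normal prior, the following are equivalent.
\begin{enumerate}
\item[(i)] The game has a pure equilibrium.
\item[(ii)] $G(q(w))\le1+|w|^2$ for all $w\perp e$.
\item[(iii)] The inequality in (ii) holds for every $w\perp e$ that solves $(\theta I-B)w=\beta$ for some $\theta\le0$ or some $\theta\ge\lambda_{\max}(B)$.
\end{enumerate}
When they hold, the equilibrium is $-a^*=b^*=\sqrt{\pi/2}\,\sigma(e)\,e$, and neither player has any other optimal strategy, pure or mixed.
\end{theorem}

Unless $\beta$ is perpendicular to the top eigenspace of $B$, condition (iii) involves only the curve $w=(\theta I-B)^{-1}\beta$. It is then a test in one real parameter, whatever the number of issues.

\begin{proof}
Lemma~\ref{lem:criterion} and equation \eqref{eq:J} show that (i) and (ii) are equivalent, and (ii) clearly implies (iii). Suppose that (ii) fails at $w_0$. Then $w_0\ne0$ and $q(w_0)\ne1$.

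If $q(w_0)<1$, let $w$ minimize $q$ on the ball $|w|\le|w_0|$ in $e^\perp$. The Lagrange condition is $\beta+Bw=\theta w$ with $\theta\le0$. If $q(w_0)>1$, let $w$ maximize $q$ on the sphere $|w|=|w_0|$. Again $\beta+Bw=\theta w$ for some $\theta$, and every $w'$ on the sphere satisfies
\[
0\ge q(w')^2-q(w)^2=(w'-w)\cdot(B-\theta I)(w'-w).
\]
The multiples of the vectors $w'-w$ are dense in $e^\perp$, so $\theta\ge\lambda_{\max}(B)$. (This is the standard trust-region argument; see \citealp{more1983}.) In both cases $G(q(w))\ge G(q(w_0))>1+|w|^2$ by Lemma~\ref{lem:G}, so (iii) fails.

It remains to prove uniqueness. Assume (i) and rescale so that $\sigma(e)=1$. Let $T=\{a:K(a,b^*)=0\}$ be the set of best replies to $b^*$. The middle term of \eqref{eq:far} tends to $0$ as $|a|\to\infty$, so $T$ is compact. It does not contain $b^*$.

Let $\nu$ be optimal for Player I. Then $\nu$ is concentrated on $T$, and $b\mapsto\int K(a,b)\,d\nu(a)$ attains its maximum value $0$ at $b^*$. Since $K$ is smooth where $a\ne b$,
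\begin{equation}\label{eq:balance}
\int_T\nabla_bK(a,b^*)\,d\nu(a)=0 .
\end{equation}
The integrand vanishes at $a^*$, because $b^*$ is a best reply to $a^*$. We shall show that
\begin{equation}\label{eq:direction}
(2e+\beta)\cdot\nabla_bK(a,b^*)>0\qquad\text{for all }a\in T\setminus\{a^*\}.
\end{equation}
Together with \eqref{eq:balance}, this forces $\nu$ to be concentrated at $a^*$. Lemma~\ref{lem:sym} then gives uniqueness for Player II.

Let $a=b^*-\ell(e+w)\in T\setminus\{a^*\}$ have coordinates $(y,w)$. Write $q=q(w)$, and let $s,P,E$ be as in Lemma~\ref{lem:D}. The function $J$ attains its minimum value $0$ at $(y,w)$. The equations $\partial_yJ=0$, $J=0$ and $w\cdot\nabla_wJ=0$ give, in turn,
\begin{equation}\label{eq:foc}
\frac1q=y+PE,\qquad\frac{|w|^2}q=sPE-y,\qquad 2|w|^2+\frac{Py}q\big(q^2-1-\beta\cdot w\big)=0 .
\end{equation}
If $y=0$, then $w=0$ and $a=a^*$. So $y\ne0$.

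Translating both offers by the same vector in \eqref{eq:K} shows that, at $(a,b^*)$,
\[
\nabla_aK+\nabla_bK=e-\frac{\ell\,\phi\big(y\sqrt{\pi/2}\big)}{q}\,(e+w).
\]
Here $\nabla_aK=0$ and $\phi(y\sqrt{\pi/2})=1/(2mE)$. Also $\ell=2m/P$ by \eqref{eq:KH}, and $PEq=1-qy$ by \eqref{eq:foc}. Hence
\[
\nabla_bK(a,b^*)=e-\frac{e+w}{PEq}=-\frac{qy\,e+w}{PEq}.
\]
The left side of \eqref{eq:direction} thus has the sign of $-(2qy+\beta\cdot w)$. By \eqref{eq:foc},
\[
-\frac{2qy+\beta\cdot w}{q^2}=\Big(\frac1q-y\Big)^2-y^2-1-\frac{2|w|^2}{Pyq}=D(y),
\]
which is positive by Lemma~\ref{lem:D}.
\end{proof}

\begin{example}\label{ex:three}
Take three independent, equally weighted normal issues with standard deviations $1$, $1$ and $13$. Let $e+w=\frac{\sqrt3}2(1,1,0)$. Then $1+|w|^2=1.5$ and $q(w)=1/\sqrt{38}$. Choosing $z=1.4$ in \eqref{eq:G} gives $G(q(w))>1.505$. So there is no pure equilibrium, although $|\beta|^2<2$ and $(a^*,b^*)$ is a strict local equilibrium. The inequalities are strict, so the same is true when the three issues have small positive correlations.
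\end{example}

\begin{remark}\label{rem:sharp}
Both constants in Theorem~\ref{thm:general} are best possible, already for $n=2$.

First, let $L>1$ and let $u\perp e$ be a unit vector. Let $e\cdot\xi$ and $Z$ be independent standard normal variables, and set $u\cdot\xi=-L\,e\cdot\xi+\varepsilon Z$. As $\varepsilon\to0$, we have $N(u)/N(e)\to L$ and $G(q(u/L))\to2>1+L^{-2}$. So the bound $N(u)\le N(e)$ cannot be relaxed by any factor greater than $1$.

Second, let $1<\delta<2$ and take two equally weighted issues with
\[
f(x_1,x_2)\propto(1+|x_1|/\varepsilon+|x_2|)^{-2-\delta}.
\]
Then $f^{-1/(2+\delta)}$ is convex and $N(u)=N(e)=(1+\varepsilon)/(\sqrt2\,\delta)$. Moreover $\Pr(\xi_2\le-r)=\frac12(1+r)^{-\delta}$ for $r>0$. Take $w=r(-1,1)/\sqrt2$ and $x=-r(1+r)/\sqrt2$. As $\varepsilon\to0$,
\[
H(x,w)\to\frac{1+\delta r(1+r)}{(1+r)^{\delta}}=1+\frac{\delta(3-\delta)}2r^2+O(r^3),
\]
which exceeds $1+r^2$ for small $r$. So $n+2$ in \eqref{eq:convex} cannot be lowered to $n+\delta$.
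\end{remark}

\section{Sharp Thresholds for Global Optimality}
We now express Theorem~\ref{thm:main} in terms of correlations and variances. The thresholds are given by exact formulas in $\omega$. The next two lemmas are needed only to locate them numerically. Throughout, $A=2.844$.

\begin{lemma}\label{lem:numeric}
If $y>0$, $s=s(y)$ and $0<\lambda<1$, then
\[
(1+s)^2y^2\ge4(s-\lambda)\,\frac{\lambda(1+A\lambda)}{1-\lambda}.
\]
\end{lemma}
\begin{proof}
We may assume $\lambda=st$ with $0<t<1$. Regarding $y$ as a function of $s\in(0,1)$, we must show that $R(s)\ge M(s)$, where
\[
R(s)=\frac{(1+s)^2y^2}{s^2},\qquad M(s)=\sup_{0<t<1}\frac{4t(1-t)(1+Ast)}{1-st}.
\]
As a supremum of convex functions, $M$ is convex on $[0,1]$. Since $dy/ds=\exp(\pi y^2/4)$, all derivatives of $y$ are nonnegative. The same then holds for $y/s=\int_0^1y'(\theta s)\,d\theta$ and for $R$. In particular $R$ is convex, and $y$ is at least its Taylor polynomial
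\[
s+\frac{\pi}{12}s^3+\frac{7\pi^2}{480}s^5+\frac{127\pi^3}{40320}s^7+\frac{4369\pi^4}{5806080}s^9 .
\]
To bound $M$, let $r>0$ and $t_0\ge\frac12$. The difference $r(1-st)-4t(1-t)(1+Ast)$ equals
\[
r-(rs+4+4Ast_0^2)\,t+4\big(1+As(2t_0-1)\big)t^2+4Ast(t-t_0)^2 .
\]
Dropping the last term and taking the discriminant, we see that $M(s)\le r$ whenever
\begin{equation}\label{eq:disc}
16r\big(1+As(2t_0-1)\big)-(rs+4+4Ast_0^2)^2\ge0 .
\end{equation}
Put $R_0(s)=(1+s)^2(3-0.44s^2)/(3-2s^2)$. Three claims complete the proof.

\medskip\noindent\textbf{Claim 1:} $R\ge R_0$ on $(0,\frac56]$.

\noindent\textbf{Proof of Claim 1:} Let $u=s^2<0.7$. Squaring the Taylor bound gives
\[
y^2/s^2\ge1+0.523u+0.356u^2+0.27u^3+0.218u^4 .
\]
Multiplying the right side by $3-2u$ and subtracting $3-0.44u$ leaves
\[
u\,(0.009+0.022u+0.098u^2+0.114u^3-0.436u^4).
\]
The bracket divided by $u^4$ is decreasing, and it is positive at $u=0.7$.

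\medskip\noindent\textbf{Claim 2:} $R_0\ge M$ on $(0,\frac56]$.

\noindent\textbf{Proof of Claim 2:} With $r=R_0(s)$ and $t_0=\frac12+\frac s3$, the left side of \eqref{eq:disc} is exactly $16s\,p(s)/(3-2s^2)^2$, where
\begin{align*}
p(s)={}&0.702-3.631689s+4.976496s^2+2.989788s^3-10.122792s^4\\
&+2.840384s^5+7.517968s^6-2.562632s^7-3.140144s^8-0.550564s^9 .
\end{align*}
On $[0,\frac56]$ this is at least
\[
p_0(s)=0.7-3.64s+4.97s^2+2.98s^3-10.13s^4+2.84s^5+7.51s^6-2.57s^7-3.6s^8 .
\]
Let $h=s-0.4$. Dividing $p_0$ twice by $h$ and rounding down gives $p_0\ge0.023-0.123|h|+h^2p_1$, where
\[
p_1(s)=3.91-2.39s-5.38s^2+6.69s^3+3.72s^4-5.45s^5-3.6s^6 .
\]
The arithmetic--geometric mean inequality gives $10s+27s^4\ge21s^2$ and $2+21s^5\ge15s^3$, so $p_1'<0$. Hence $p_1\ge p_1(\frac56)>0.4$, and $p\ge0.023-0.123|h|+0.4h^2>0$.

\medskip\noindent\textbf{Claim 3:} $R\ge M$ on $[\frac56,1)$.

\noindent\textbf{Proof of Claim 3:} Claim 2 gives $M(\frac56)<5.63$. Condition \eqref{eq:disc} with $t_0=0.85$ gives $M(0.94)\le8.4$. Also $M(1)=4(1+A)<15.4$.

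We take the tangents to $R$ at the points $s=2\Phi(z)-1$ for $z=1.5$ and $z=2.1$. At such a point $y=z\sqrt{2/\pi}$ and $R'=2R\big(\exp(z^2/2)/y-1/(s+s^2)\big)$. The rounded values are
\[
\begin{array}{c|ccc}
z&s&R&R'\\\hline
1.5&0.866386&6.6473&25.994\\
2.1&0.964271&11.6499&113.827
\end{array}
\]
Thus $R(s)\ge25.9s-15.9$ and $R(s)\ge113.8s-98.2$. The first line lies above $M$ at $\frac56$ and $0.94$, and the second lies above $M$ at $0.94$ and $1$. The claim follows from the convexity of $M$.
\end{proof}

\begin{lemma}\label{lem:conics}
Let $r=|\omega(q)|$.
\begin{enumerate}
\item[(a)] If $q<1$, then $1-q^2-r^2\ge2\sqrt{1+A}\;qr$.
\item[(b)] If $q>1$, then $q^2-1+r^2\ge4qr$ and $q^2-1-r^2\ge\frac{15}4qr$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $y>0$ be a maximizer in \eqref{eq:G} and $s=s(y)$, so that $r^2=s-(1+s)yq$. Put $C=\sqrt{1+A}$ and $\mu=(1+s)y/(2q)$. Choose $\lambda\in(0,1)$ with $\mu=\lambda(1+A\lambda)/(1-\lambda)$. Then $(1-\lambda)(\mu-\lambda)=C^2\lambda^2$, so $(1-\lambda)r^2+(\mu-\lambda)q^2\ge2C\lambda qr$. Using Lemma~\ref{lem:numeric} in the last step, we obtain
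\[
\lambda(q^2+r^2+2Cqr)\le r^2+\mu q^2=s-\frac{(1+s)^2y^2}{4\mu}\le\lambda .
\]

(b) Let $y=-t<0$ be a maximizer and now put $s=s(t)$, so that $r^2=(1-s)tq-s$. The function $s(t)-t/\sqrt{1+t^2}$ vanishes at $0$ and $\infty$. Its derivative has the sign of $\frac32\log(1+t^2)-\frac\pi4t^2$, which is first positive and then negative. So the function is nonnegative, that is, $t^2\le s^2/(1-s^2)$.

Let $\epsilon=\pm1$ and $C>0$. Suppose that $\lambda\in(0,1)$ and $\mu>0$ satisfy
\begin{equation}\label{eq:mult}
(\lambda-\mu)(1+\epsilon\lambda)=C^2\lambda^2,\qquad4\mu(s-\lambda)\ge\frac{s^2(1-s)}{1+s}.
\end{equation}
Then
\[
\lambda(q^2+\epsilon r^2-2Cqr)\ge\mu q^2-r^2\ge s-\frac{(1-s)^2t^2}{4\mu}\ge\lambda ,
\]
so $q^2-1+\epsilon r^2\ge2Cqr$. We apply this with
\begin{align*}
\epsilon&=1,& C&=2,&\lambda&=\frac s{2+2s},&\mu&=\lambda\,\frac{2-s}{2+3s};\\
\epsilon&=-1,& C&=\frac{15}8,&\lambda&=\frac s{2+4s},&\mu&=\lambda\,\frac{2-33s/64}{2+3s}.
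\end{align*}
The equation in \eqref{eq:mult} holds in both cases. After clearing denominators, the inequality becomes $3s^3\ge0$ in the first case and $31-229s+380s^2+768s^3\ge0$ in the second. This cubic is convex for $s\ge0$, so it is at least its tangent $3.512+15.16s$ at $s=\frac15$.
\end{proof}

The next theorem settles the existence of a pure equilibrium in the dual-issue game for all parameter values. For $q\ne1$, write $\omega=\omega(q)$ and put
\[
\alpha_\pm(q)=\frac{q^2-(1\pm\omega)^2}{q^2+\omega^2-1},\qquad
\gamma=\sup_{q\ne1}\frac{2q|\omega|}{|q^2+\omega^2-1|},\qquad\rho_*=-\sqrt{1-\gamma^2}.
\]
Since $|\omega|<|q-1|$, the numerator and denominator of $\alpha_\pm$ both have the sign of $q-1$. It follows that $\alpha_->\alpha_+>0$.

\begin{theorem}\label{thm:two}
Consider two equally weighted issues and a normal prior with standard deviations $\sigma_x\le\sigma_y$ and correlation $\rho\in(-1,1)$. A pure equilibrium exists if and only if
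\begin{equation}\label{eq:rho}
\rho\ge-\frac12\inf_{q\ne1}\Big(\frac{\sigma_x}{\sigma_y}\,\alpha_-(q)+\frac{\sigma_y}{\sigma_x}\,\alpha_+(q)\Big).
\end{equation}
In that case the only optimal strategies, pure or mixed, are
\[
-a^*=b^*=\tfrac14\sqrt{2\pi(\sigma_x^2+2\rho\sigma_x\sigma_y+\sigma_y^2)}\;(1,1).
\]
A pure equilibrium exists for all $\sigma_x,\sigma_y$ if and only if $\rho\ge\rho_*$, and $-0.861<\rho_*<-0.86$.
\end{theorem}
\begin{proof}
Let $w_t=t(-1,1)/\sqrt2$. Then $q(w_t)^2=S(t)/S(0)$, where
\[
S(t)=\sigma_x^2(1-t)^2+\sigma_y^2(1+t)^2+2\rho\sigma_x\sigma_y(1-t^2).
\]
Condition (ii) of Theorem~\ref{thm:main} says that $|\omega(q(w_t))|\le|t|$ for all $t$. For $t>0$ we have $S(-t)\le S(t)$, so the condition reduces to
\[
\omega(q(w_t))\le t\quad\text{and}\quad\omega(q(w_{-t}))\ge-t\qquad\text{for all }t>0.
\]
By Lemma~\ref{lem:G}, this is equivalent to $S(\omega(q))\le q^2S(0)$ for all $q>1$ together with $S(\omega(q))\ge q^2S(0)$ for all $q<1$. After division by $q^2+\omega^2-1$, both inequalities become
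\[
\sigma_x^2\alpha_-(q)+\sigma_y^2\alpha_+(q)+2\rho\sigma_x\sigma_y\ge0 .
\]
This proves \eqref{eq:rho}. Uniqueness is part of Theorem~\ref{thm:main}.

For fixed $q$, the bracket in \eqref{eq:rho} is smallest when $\sigma_x/\sigma_y=\sqrt{\alpha_+/\alpha_-}<1$, and it then equals $2\sqrt{\alpha_-\alpha_+}$. Since
\[
\alpha_-\alpha_+=1-\frac{4q^2\omega^2}{(q^2+\omega^2-1)^2},
\]
the supremum of the right side of \eqref{eq:rho} over all variances is $\rho_*$.

Lemma~\ref{lem:conics} gives $\gamma^2\le1/3.844$, so $\rho_*<-0.86$. Choosing $z=0.5$ in \eqref{eq:G} gives $G(\frac12)>1.107$. Hence $\gamma>\sqrt{0.107}/0.643>0.5087$, so $\rho_*>-0.861$.
\end{proof}

As $\rho_*>-\sqrt3/2$, local optimality does not imply global optimality even with two issues.

For more issues, Example~\ref{ex:three} shows that the signs of the correlations are not enough. We use instead the ratio $\tau(\Sigma)=\sqrt{\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)}$. Define $\tau_*\ge1$ by
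\[
\tau_*-\frac1{\tau_*}=\inf_{q\ne1}\frac{|q^2-G(q)|}{q\,|\omega(q)|}.
\]

\begin{theorem}\label{thm:tau}
For every $n$, every $e$ and every normal prior with $\tau(\Sigma)\le\tau_*$, the pair $(a^*,b^*)$ is the unique pair of optimal strategies. For every $\tau>\tau_*$ and all sufficiently large $n$, there are $n$ independent, equally weighted normal issues with $\tau(\Sigma)<\tau$ and no pure equilibrium. Moreover, $4\le\tau_*<4.11$.
\end{theorem}
\begin{proof}
Take $w\perp e$ with $r=|w|>0$, and let $q=q(w)$. The unit vector $u=(e+w)/\sqrt{1+r^2}$ makes the angle $\psi=\arctan r$ with $e$. Put $\eta=\sigma(u)/\sigma(e)=q\cos\psi$, and let $g$ be the correlation of $e\cdot\xi$ and $u\cdot\xi$. On the plane spanned by $e$ and $u$, the quadratic form $\sigma(\cdot)^2/\sigma(e)^2$ has trace $(1+\eta^2-2\eta g\cos\psi)/\sin^2\psi$ and determinant $\eta^2(1-g^2)/\sin^2\psi$. Let $\tau_0\le\tau(\Sigma)$ be the ratio $\tau$ of this restricted form. Since $(\tau_0+1/\tau_0)^2$ is the squared trace divided by the determinant,
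\begin{equation}\label{eq:tau}
\Big(\tau_0-\frac1{\tau_0}\Big)^2=\Big(\frac{q^2-1-r^2}{qr}\Big)^2+\frac{\big(g(\eta+1/\eta)-2\cos\psi\big)^2}{(1-g^2)\sin^2\psi}.
\end{equation}

Suppose that $w$ violates condition (ii) of Theorem~\ref{thm:main}, so that $r<|\omega(q)|$. We have $\omega(q)^2<(q-1)^2<|q^2-1|$, so the function $t\mapsto|q^2-1-t^2|/t$ is strictly decreasing on $(0,|\omega(q)|]$. By \eqref{eq:tau},
\[
\tau_0-\frac1{\tau_0}>\frac{|q^2-G(q)|}{q|\omega(q)|}\ge\tau_*-\frac1{\tau_*}.
\]
Hence $\tau(\Sigma)>\tau_*$. With Theorem~\ref{thm:main}, this proves the first assertion.

Now let $\tau>\tau_*$. Choose $q\ne1$, and then $r$ slightly below $|\omega(q)|$, so that $|q^2-1-r^2|/(qr)<\tau-1/\tau$. Define $\psi$ and $\eta$ from $q$ and $r$ as above, and set $g=2\cos\psi/(\eta+1/\eta)\in(0,1)$. These data define a covariance on the plane that violates (ii), and \eqref{eq:tau} gives $\tau_0<\tau$.

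The violation survives a small rotation of $e$ and $w$. So for large $n$ we may assume that $e=\sqrt{j/n}\,e_1+\sqrt{1-j/n}\,e_2$ with $0<j<n$, where $e_1,e_2$ are orthonormal eigenvectors with eigenvalues $\lambda_1,\lambda_2$. Take $n$ independent issues, $j$ of variance $\lambda_1$ and $n-j$ of variance $\lambda_2$. Send $e_1$ and $e_2$ to the normalized indicator vectors of the two groups. This embedding preserves lengths and variances, and it sends $e$ to $(1,\dots,1)/\sqrt n$. So (ii) fails in the $n$-issue game.

Finally, Lemma~\ref{lem:conics} gives $\tau_*-1/\tau_*\ge\frac{15}4$, where for $q<1$ we use $G(q)-q^2\ge1-q^2-\omega^2$. Thus $\tau_*\ge4$. Choosing $z=-0.2$ in \eqref{eq:G} gives $G(1.43)>1.0335$. Hence $\tau_*-1/\tau_*<3.865$, so $\tau_*<4.11$.
\end{proof}

\section{Variability of Issue-by-Issue and Whole-Package Outcomes}
\citet{powers2015} favors whole-package arbitration because, for $\rho>0$, its award is more variable than that of issue-by-issue arbitration, which gives the parties more reason to settle. Theorem~\ref{thm:two} allows the comparison to be made for negative $\rho$ as well. As in his paper, we measure an award by the sum of its components.

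\begin{theorem}
For two equally weighted normal issues with $\rho\ge\rho_*$, the equilibrium variance of the whole-package award minus that of the issue-by-issue award has the sign of $\rho$. This holds whether the two separate rulings are independent or are based on the same $\xi$.
\end{theorem}
\begin{proof}
The whole-package award is $\pm\sqrt2\,m$ with equal probabilities, so its variance is $\frac\pi2(\sigma_x^2+2\rho\sigma_x\sigma_y+\sigma_y^2)$. On a single issue with standard deviation $\sigma$, the optimal offers are $\pm\sqrt{\pi/2}\,\sigma$ \citep{brams1983}. Independent rulings therefore give the variance $\frac\pi2(\sigma_x^2+\sigma_y^2)$ found by Powers, and the difference is $\pi\rho\sigma_x\sigma_y$.

If both rulings use the same $\xi$, Sheppard's formula $\mathbb{E}[\sgn\xi_1\sgn\xi_2]=\frac2\pi\arcsin\rho$ shows that the difference is $\sigma_x\sigma_y(\pi\rho-2\arcsin\rho)$. For $|\rho|<1$ this also has the sign of $\rho$.
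\end{proof}

\section{Conclusions}
For normal priors and Euclidean distance, the single function $G$ decides whether whole-package FOA has a pure equilibrium, in every dimension. When there is one, the players have no other optimal strategies. With two equally weighted issues it exists for every correlation $\rho\ge-0.86$, and on the negative part of that range the variance argument for deciding by package is reversed. With three issues, very unequal variances can destroy the equilibrium even when the issues are independent. Beyond normal priors, the theorem of Powers extends to all even densities satisfying \eqref{eq:convex}, once positive correlation is replaced by a comparison of marginal densities at the median.

We have not described optimal mixed strategies when the condition of Theorem~\ref{thm:main} fails. Weighted Euclidean and Mahalanobis distances reduce to our model by a linear change of coordinates. Other $L_p$ distances do not, because the arbiter's indifference sets are then generally not hyperplanes, and they will need a different method.

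\end{document}
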